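# Consistent Joint Embedding of Graphs of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple random eigen graphs model describes graphs on $n$ common vertices by $d$ shared components and one loading vector per graph. Its least squares estimator was observed to stay biased as the number $m$ of graphs grows. We determine when the components can be estimated consistently, with $n$ fixed and the loading distribution unknown. In the original model, which allows loops, almost every set of $d\le n(n-1)/2$ components is identified and estimable at rate $m^{-1/2}$, for an open dense set of loading distributions. For $n\ge4$ this fails at every larger $d$. We then pass the edge probabilities through an analytic link with nonzero slope at zero. For $d\ge2$, almost every set of components, and every loading distribution with an absolutely continuous part, we prove a dichotomy. A rational link of degree $r$ gives identification once $n$ exceeds a constant times $rd\log(2r)$. Any other link, including the logit and the probit, fails even locally at every $n$. In these identified cases, mixture maximum likelihood is asymptotically efficient if the loadings are i.i.d. with an absolutely continuous part.

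## 1 Introduction

A brain imaging study records one graph per subject on the regions of a fixed atlas. Recruiting more subjects adds graphs, but it does not add vertices. It is therefore important to know which shared structure can be learned from many graphs of a fixed size.

Wang, Arroyo, Vogelstein and Priebe [1] introduced the multiple random eigen graphs (MREG) model for such data. They proved that $n(n+1)/2$ components can represent every distribution on graphs. For one component they bounded the asymptotic bias of their joint embedding. With three components they observed a bias that did not vanish. Since each graph brings its own loadings, they attributed it to the incidental parameter problem of Neyman and Scott [2]. This leaves open whether some other method is consistent, and for how many components.

Three lines of work bear on the question. First, there is now a detailed theory of shared subspaces in multilayer networks, with linear [3–5] and nonlinear [6] links. Its guarantees concern large graphs and a latent dimension below $n$.

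Second, MREG is a linear factor model for $N=n(n+1)/2$ binary variables. The arguments of Anderson and Rubin [7] and Kovtun et al. [8] identify the factor space for $d$ up to about $N/2$. Bekker and ten Berge [9] cover $(N-d)^2>N+d$ for generic unstructured factors, but the factor spaces of MREG are structured.

Third, econometricians ask which links allow an *additive* incidental parameter to be removed. Chamberlain [10] singled out the logit for two periods, and Davezies, D'Haultfœuille and Mugnier [11] found further links for longer panels. In a joint embedding, the incidental parameter is instead a vector that *multiplies* the unknown structure. For latent variable models of this kind, Cui and Xu [12] recently proved almost-everywhere failure of identification under a flexible latent distribution.

We show that the generic identification threshold of MREG is exactly $d=n(n-1)/2$ when $n\ge4$. Thus a graph population can reveal many more components than it has vertices. We then show that, among analytic links with nonzero slope at zero and for $d\geq 2$, generic identification at some fixed $n$ holds exactly for the rational ones. Failure for the familiar links is to be expected after [12]. The new points are the exact boundary and global identification for every rational link.

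Several ideas are borrowed. Restrictions free of incidental parameters are Bonhomme's functional differencing [13], and higher moments were used as instruments by Geary [14]. Splitting variables into three groups is familiar from Allman, Matias and Rhodes [15]. Our convexity lemma adapts the argument of [10]. The count of rank one matrices in a known subspace comes from the trisecant lemma [16], which produces the same number $n(n-1)/2$ in independent component analysis [17].

Section 2 defines the model and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Setting

Let $n\ge2$, and let $\mathcal E$ be the set of $N=n(n+1)/2$ vertex pairs, loops included. Let $\mathbf H=[h_1,\dots,h_d]$ have unit columns, which need not be linearly independent. For $e=\{s,t\}$ put
$$x_e=\big(h_1[s]h_1[t],\dots,h_d[s]h_d[t]\big)\in\mathbb R^d .$$

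**Definition (Link).** Let $I$ be an interval that contains $0$ and has nonempty interior. A *link* is a function $g$, real analytic on an open interval $J\supset I$, with $g(I)\subset[0,1]$ and $g'(0)\ne0$. If $g=p/q$ for coprime polynomials, its *degree* is $r=\max(\deg p,\deg q)$, and we take $q>0$ on $J$.

**Definition (MREG with link $g$).** Let $F$ be a distribution on
$$\Omega(\mathbf H)=\{\lambda\in\mathbb R^d: x_e\cdot\lambda\in I\text{ for all }e\}.$$
Draw $\lambda\sim F$. Given $\lambda$, draw the edges independently with $A_e\sim\mathrm{Bernoulli}(g(x_e\cdot\lambda))$. We write $\pi_{\mathbf H}(\lambda)\in\mathbb R^{2^N}$ for the conditional law of the graph, and $P_{\mathbf H,F}=\int\pi_{\mathbf H}\,dF$ for its law.

The model of [1] has the identity link on $I=[0,1]$. We call $\mathbf H$ *feasible* if $\Omega(\mathbf H)$ has nonempty interior. This holds whenever $h_1$ has positive entries. We call $F$ *nonsingular* if it is not concentrated on a Lebesgue null set. A property holds for *generic* $\mathbf H$ if it holds outside an algebraic set of measure zero. These exceptional sets will never depend on $F$.

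Write $\mathbf H'\sim\mathbf H$ if the columns agree up to order and signs. Let $\operatorname{dist}$ be the Frobenius distance minimized over these changes.

**Definition (Identification).** $\mathbf H$ is *identified at* $F$ if $P_{\mathbf H',F'}=P_{\mathbf H,F}$ implies $\mathbf H'\sim\mathbf H$.

Here $\mathbf H'$ is any matrix with $d$ unit columns, generic or not, and $F'$ is any distribution on $\Omega(\mathbf H')$. Models with fewer components are included, because loadings may vanish.

## 3 Joint Embedding by Moment Restrictions

### 3.1 Relations

For $S\subset\mathcal E$ put $A_S=\prod_{e\in S}A_e$. A multilinear polynomial $f=\sum_{S\subset B}c_SA_S$ in the edges of a set $B$ has conditional mean
$$f_{\mathbf H}(\lambda)=\sum_{S\subset B}c_S\prod_{e\in S}g(x_e\cdot\lambda).$$
This function is analytic on a convex open set containing $\Omega(\mathbf H)$. Let $V_B(\mathbf H)$ be the space of these functions. Let $\mathcal R_B(\mathbf H)=\{f:f_{\mathbf H}\equiv0\}$ be the space of *relations*. A relation has mean zero whatever the loadings are, and so does its product with any function of the other edges.

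We use two families of moment matrices.

*Identity link.* For each set $T$ of $d+1$ pairs, put
$$M_T(P)=\big(\mathbb E_P[A_SA_e]\big)_{S\subset\mathcal E\setminus T,\ |S|\le2;\ e\in T},\qquad \mathcal K_T(\mathbf H)=\Big\{a\in\mathbb R^T:\sum_{e\in T}a_ex_e=0\Big\}.$$

*Rational link of degree $r$.* Put
$$b=rd\,\lceil4\log_2(2r)\rceil .$$
Let $B_*$ be a star with $3b$ edges. For each non-loop pair $e$, put $B=B_*\cup\{e\}$ and
$$M_B(P)=\big(\mathbb E_P[A_SA_{S'}]\big)_{S\subset\mathcal E\setminus B;\ S'\subset B},\qquad\mathcal K_B(\mathbf H)=\mathcal R_B(\mathbf H).$$

Index either family by $j$. Conditional independence gives, for all $\mathbf H$ and $F$,
$$\mathcal K_j(\mathbf H)\subset\ker M_j(P_{\mathbf H,F}).\tag{1}$$
Let $k_j=\min_{\mathbf H}\dim\mathcal K_j(\mathbf H)$. Let $\mathcal H_0$ be the open set on which all these minima are attained; it contains generic $\mathbf H$. For $\mathbf H\in\mathcal H_0$, let $\kappa(\mathbf H)$ be the list of orthogonal projectors onto the spaces $\mathcal K_j(\mathbf H)$.

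### 3.2 Estimators

Let $\hat P$ be the empirical law of $m$ graphs.

**Definition (Moment embedding).** For each $j$, form the projector onto the $k_j$ lowest eigenvectors of $M_j(\hat P)^TM_j(\hat P)$. Call this list $\hat\kappa$. Choose $\hat{\mathbf H}\in\mathcal H_0$ to minimize $\|\kappa(\mathbf H')-\hat\kappa\|$ to within $1/m$.

**Definition (Likelihood embedding).** Choose $(\hat{\mathbf H},\hat F)$ to maximize $\sum_{i=1}^m\log P_{\mathbf H',F'}(\mathbf A_i)$ to within $1/m$.

The second is the estimator of Kiefer and Wolfowitz [18]. Any measurable choices may be used.

## 4 Theoretical Results

We begin with the model of [1]. The following condition involves only products of at most three edges:

**(R)** $M_T(P_{\mathbf H,F})$ has rank $d$ for every set $T$ of $d+1$ pairs.

**Theorem 4.1.** *Let $g$ be the identity link. In (a) and (b), let $d\le n(n-1)/2$ and let $\mathbf H$ be generic and feasible.*

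*(a) $\mathbf H$ is identified at every $F$ satisfying (R). Such $F$ form an open dense set in total variation. If $2d<N$, they include every $F$ for which $\mathbb E\lambda\lambda^T$ is invertible.*

*(b) $\mathbf H$ has a neighborhood in which it is identified at every $F$ for which $\mathbb E\lambda\lambda^T$ is invertible.*

*(c) If $d=n(n-1)/2+1$ and $n\ge4$, there is a nonempty open set of feasible $\mathbf H$ that are identified at no $F$. If $d\ge n(n-1)/2+2$, a generic $\mathbf H$ is identified at no $F$, even locally.*

The next two theorems show which property of the identity link makes identification possible.

**Theorem 4.2.** *Let $g$ be a rational link of degree $r$. Suppose that $d\ge2$ or $g(\infty)\ne g(0)$. If*
$$n\ge9rd\,\lceil4\log_2(2r)\rceil,$$
*then a generic $\mathbf H$ is identified at every nonsingular $F$.*

**Theorem 4.3.** *Let $g$ be a link that is not rational. Let $n$ and $d$ be arbitrary, $\mathbf H$ generic and $F$ nonsingular. Then for every $\mathbf H'$ in a neighborhood of $\mathbf H$ there is an $F'$ with a density such that $P_{\mathbf H',F'}=P_{\mathbf H,F}$.*

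In the setting of Theorem 4.3 no estimator is consistent over the model, since the data have the same law under inequivalent components. In the identified cases, the components can be estimated at the parametric rate.

**Theorem 4.4.** *Take the setting of Theorem 4.1(a) with (R), or that of Theorem 4.2, with $\mathbf H$ generic. Put $P=P_{\mathbf H,F}$.*

*(a) There is a constant $C$, depending on $g$, $\mathbf H$ and $F$, such that*
$$\operatorname{dist}(\mathbf H',\mathbf H)\le C\|P_{\mathbf H',F'}-P\|_1\quad\text{for all }(\mathbf H',F').$$

*(b) Both estimators satisfy $\mathbb E\operatorname{dist}(\hat{\mathbf H},\mathbf H)^2=O(1/m)$. This holds for i.i.d. loadings from $F$. It also holds for fixed loadings whose empirical distribution converges weakly to $F$.*

*(c) Let the loadings be i.i.d. and $F$ nonsingular. Let $\theta$ be local coordinates for the components, with true value $\theta_0$. Let the vector $f_\theta$ be a smooth basis of $\mathcal R_{\mathcal E}$. Then the likelihood embedding, suitably ordered and signed, satisfies*
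$$\sqrt m(\hat\theta-\theta_0)\Rightarrow N\big(0,(D^T\Psi^{-1}D)^{-1}\big),\qquad D=\mathbb E_P\,\partial_\theta f_{\theta_0},\quad\Psi=\mathbb E_P f_{\theta_0}f_{\theta_0}^T .$$
*This covariance is the semiparametric efficiency bound.*

## 5 Examples

### 5.1 The Original Model

On four vertices, Theorem 4.1 allows six components. Each $M_T$ is then a $7\times7$ matrix of rank six. On the 20 vertices of the first simulation in [1], it allows 190 generic components. Up to 104 of them are identified whenever $\mathbb E\lambda\lambda^T$ is invertible.

The embedding space
$$L(\mathbf H)=\operatorname{span}\{h_kh_k^T\}\subset\mathbb R^N$$
is easy to compute. Fix a set $T_0$ of $d$ pairs. Under (R), the null vectors of the $N-d$ matrices $M_{T_0\cup\{e\}}(P)$ span $L(\mathbf H)^\perp$. Their empirical versions estimate $L(\mathbf H)$ at rate $m^{-1/2}$, in time polynomial in $n$ and $m$.

### 5.2 Other Links

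Theorem 4.2 covers polynomial links and the odds link $t/(1+t)$ on $[0,\infty)$. A bounded rational function has the same limit at $+\infty$ and $-\infty$. Hence no link that is a distribution function on $\mathbb R$ is rational. Theorem 4.3 therefore covers the logit, probit and complementary log-log links.

The proofs of Theorems 4.2 and 4.3 also apply to graphs without loops.

## 6 Conclusion

For generic components and loading distributions, the bias of the joint embedding can be removed up to dimension $n(n-1)/2$. For $n\ge4$ this range cannot be enlarged. Among the links of Section 2, with $d\ge2$, generic identification at a fixed graph size is possible exactly for rational links.

The results have limits. We do not claim that the bound on $n$ in Theorem 4.2 is sharp. The constants in Theorem 4.4 are not explicit, and we do not bound the cost of the two nonconvex optimizations. The neighborhood in Theorem 4.3 may shrink quickly with $n$, so that theorem is compatible with consistency on growing graphs.

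## Appendix A

The rank of a matrix with entries polynomial in $\mathbf H$ is maximal for generic $\mathbf H$. A lower bound on such a rank can therefore be checked at one point, which may be complex. The rank conditions below are unchanged by rescaling columns, so we ignore the normalization when checking them.

For example, distinct monomials $h[s]h[t]$ are linearly independent functions of $h$. Any $d$ of them have an invertible evaluation matrix at some $d$ points. Thus, for generic $\mathbf H$, any $d$ of the vectors $x_e$ are linearly independent. We also assume that $\mathbf H$ has no zero entry.

The identification claims in Theorems 4.1(a) and 4.2 follow from two statements:

**(K)** $\ker M_j(P_{\mathbf H,F})=\mathcal K_j(\mathbf H)$ for all $j$.

**(U)** If $\mathbf H$ is generic and $\mathcal K_j(\mathbf H')=\mathcal K_j(\mathbf H)$ for all $j$, then $\mathbf H'\sim\mathbf H$.

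Indeed, if $P_{\mathbf H',F'}=P_{\mathbf H,F}$, then (1) and (K) give $\mathcal K_j(\mathbf H')\subset\mathcal K_j(\mathbf H)$. The right side has the smallest possible dimension, so equality holds and (U) applies.

### Proof of Theorem 4.1

We use the trisecant lemma [16, Proposition 2.6]. It says that if a complex projective variety is irreducible, lies in no hyperplane, and has codimension at least $d$, then the span of $d$ general points meets it in those points only. The symmetric rank one matrices form such a variety, of codimension $N-n=n(n-1)/2$. Hence, for $d\le n(n-1)/2$ and generic $\mathbf H$,
$$L(\mathbf H')=L(\mathbf H)\ \Longrightarrow\ \mathbf H'\sim\mathbf H.\tag{2}$$

**(a)** Each $\mathcal K_T(\mathbf H)$ is a line, so (R) is equivalent to (K).

To prove (U), fix $T_0$ of size $d$. The generator of $\mathcal K_{T_0\cup\{e\}}(\mathbf H)$ has a nonzero $e$th entry. These $N-d$ generators are therefore independent, and they span $L(\mathbf H)^\perp$. They also annihilate $L(\mathbf H')$, so $L(\mathbf H')\subset L(\mathbf H)$. Since $\mathcal K_T(\mathbf H')$ is a line, $\dim L(\mathbf H')=d$. Now apply (2).

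It remains to study (R). Fix $T$, and consider the polynomials
$$\prod_{e\in S}(x_e\cdot\lambda),\qquad S\subset\mathcal E\setminus T,\ |S|\le2 .$$
We claim that $d$ of them are linearly independent. If $|\mathcal E\setminus T|\ge d$, take $d$ linear ones. Otherwise the forms $x_e\cdot\lambda$, $e\notin T$, are linearly independent, and so are their squarefree products. Since $|\mathcal E\setminus T|=N-d-1\ge n-1$, the number of products is at least
$$1+(n-1)+\binom{n-1}2=1+\binom n2>d .$$

Let $z(\lambda)$ be the vector of the $d$ chosen polynomials. The corresponding rows of $M_T$ form the matrix $\mathbb E[z(\lambda)\lambda^T]\,[x_e]_{e\in T}$. If $2d<N$, then $z$ is an invertible linear function of $\lambda$, which proves the last claim of (a).

In general, choose $\lambda^1,\dots,\lambda^d$ in the interior of $\Omega(\mathbf H)$ so that both $[z(\lambda^i)]_i$ and $[\lambda^i]_i$ are invertible. Under the uniform distribution $F_T$ on these points, $M_T$ has rank $d$. Given any $F$, consider mixtures of $F$ and all the $F_T$. For each $T$, some $d\times d$ minor of $M_T$ is a nonzero polynomial on the simplex of mixture weights. So (R) holds for almost all weights, and in particular arbitrarily close to $F$. It is an open condition because the rank never exceeds $d$.

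**(b)** Let $\Pi$ be the projector onto $L(\mathbf H)^\perp$. We claim that $\Delta\mapsto\Pi\Delta\Pi$ is generically injective on diagonal $N\times N$ matrices. It suffices to check one $\mathbf H$ with $\dim L(\mathbf H)=d$.

For $d=n(n-1)/2$, take as components the sums of two distinct standard basis vectors. Then $L^\perp$ consists of the vectors with $a_{ss}=\alpha_s$ and $a_{st}=-\alpha_s-\alpha_t$. The identity
$$\sum_s\Delta_{ss}\alpha_s^2+\sum_{s<t}\Delta_{st}(\alpha_s+\alpha_t)^2\equiv0,$$
in which $\Delta_{st}$ is the diagonal entry for the pair $\{s,t\}$, forces $\Delta=0$. For smaller $d$, delete components, which enlarges $L^\perp$.

Hence $\Delta\mapsto\Pi'\Delta\Pi$ is injective for $\mathbf H'$ near $\mathbf H$. Let $\Sigma$ and $\Sigma'$ be the second moment matrices of the vector of edge probabilities under two models with the same law. Their off-diagonal entries equal $\mathbb E[A_eA_f]$, so $\Delta=\Sigma'-\Sigma$ is diagonal. From $\Sigma\Pi=0$ and $\Pi'\Sigma'=0$ we get $\Pi'\Delta\Pi=0$, and so $\Sigma=\Sigma'$. Thus $L(\mathbf H)=\operatorname{range}\Sigma\subset L(\mathbf H')$. The two spaces are then equal, and (2) applies.

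**(c)** The set of laws available to $\mathbf H$ depends only on $L(\mathbf H)$. It suffices to find $\mathbf H'\not\sim\mathbf H$ with the same space. View $L^\perp$ as a space of quadratic forms. Then $hh^T\in L$ exactly when all these forms vanish at $h$.

Let $d=n(n-1)/2+1$. The matrices $\epsilon\epsilon^T$, $\epsilon\in\{\pm1\}^n$, span the $d$-dimensional space of symmetric matrices with constant diagonal. Choose a basis among them that contains the all-ones matrix. It defines a feasible $\mathbf H_0$. Since $2^{n-1}>d$ for $n\ge4$, some $\epsilon_0\epsilon_0^T$ is not in the basis.

The forms $z_s^2-z_n^2$, $s<n$, span $L(\mathbf H_0)^\perp$ and have independent gradients at $\epsilon_0$. By the implicit function theorem, for every $\mathbf H$ near $\mathbf H_0$ the space $L(\mathbf H)$ contains some $h_0h_0^T$ with $h_0$ a unit vector near $\epsilon_0/\sqrt n$. Exchanging $h_0$ for a suitable $h_k$ gives $\mathbf H'$.

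Next let $n(n-1)/2+2\le d<N$. A form in $L^\perp$ with zero gradient at $h_1$ descends to $\mathbb R^n/\mathbb Rh_1$. There it vanishes at $d-1\ge n(n-1)/2$ generic points, so it is zero. Hence the common zeros of $L^\perp$ form a manifold of dimension $n-(N-d)\ge2$ near $h_1$. This cone contains unit vectors $h\ne h_1$ arbitrarily close to $h_1$. Replacing $h_1$ by such an $h$ preserves $L$.

Finally, if $d\ge N$, then $L(\mathbf H')=\mathbb R^N$ for all $\mathbf H'$ near a generic $\mathbf H$. ∎

### Proof of Theorem 4.2

The proof uses two lemmas. The first shows that a clique produces a large space of polynomials, which gives (K). The second shows that a star can express multiplication by any linear form, which gives (U).

Write $\ell_e=x_e\cdot\lambda$ and $Q_B=\prod_{e\in B}q(\ell_e)$. The space $W_B=Q_BV_B$ is spanned by the polynomials
$$\prod_{e\in S}p(\ell_e)\prod_{e\in B\setminus S}q(\ell_e),\qquad S\subset B,$$
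which have degree at most $r|B|$. Its dimension is maximal for generic $\mathbf H$. Note that $b\ge4rd$ and $n\ge9b$. The vectors $x_e$ on the edges of a star can be chosen freely, by choosing the rows of $\mathbf H$ at the leaves.

**Lemma A.1.** *Let $C$ consist of a clique with $K\ge d$ edges, together with $d(r-1)$ pendant edges to distinct new vertices. For generic $\mathbf H$, $\dim W_C\ge r^d\binom Kd$.*

*Proof.* We exhibit one complex $\mathbf H$. Choose its rows on the clique generically. For each clique edge, choose $v_e\in\mathbb C$ so that $p-v_eq$ has a set $Z_e$ of $r$ distinct roots. By coprimality, $q$ does not vanish on $Z_e$.

We can also arrange that no $\lambda$ satisfies $\ell_e(\lambda)\in Z_e$ for $d+1$ clique edges. Indeed, any $d+1$ of the $x_e$ satisfy a linear relation with no zero coefficient. Choosing the $v_e$ in turn, we need avoid only finitely many values at each step.

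For a set $T$ of $d$ clique edges, let $\Gamma_T$ be the grid of $r^d$ points at which $\ell_e\in Z_e$ for all $e\in T$. Consider
$$\prod_{e\in T}q(\ell_e)\prod_{e\notin T}(p-v_eq)(\ell_e),$$
where the second product is over clique edges. This polynomial vanishes nowhere on $\Gamma_T$, and it vanishes on every other grid. It remains to choose the pendant vectors so that their space $W$ restricts onto all functions on $\Gamma_T$, for every $T$.

For each $T$ this is a Zariski open condition on the pendant vectors, so we may treat one $T$ at a time. For each $e\in T$, give $r-1$ pendant edges the vector $\varepsilon x_e$. Since $g'(0)\ne0$, the values $g(\varepsilon z)$, $z\in Z_e$, are finite and distinct for small $\varepsilon\ne0$. These edges produce $q(\varepsilon\ell_e)^{r-1}$ times every polynomial of degree at most $r-1$ in $g(\varepsilon\ell_e)$. This gives every function on $Z_e$. Products over $e\in T$ then span all functions on $\Gamma_T$. ∎

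**Proof of (K).** Fix $B=B_*\cup\{e\}$, which has at most $3b+3$ vertices. Take two graphs $C_1,C_2$ as in Lemma A.1, with cliques on $2b+1$ vertices, so that $K=2b^2+b$. Each has at most $9b/4$ vertices. Since $n\ge9b$, we can make $B$, $C_1$ and $C_2$ vertex-disjoint.

Let $f\in\ker M_B(P_{\mathbf H,F})$, and suppose that $a=Q_Bf_{\mathbf H}$ is not zero. Both $W_{C_1}$ and $aW_{C_2}$ lie in the space $\mathcal P$ of polynomials of degree at most $r(K+d(r-1)+|B|)$. Put $s=d(r+1)+|B|$, so that $s\le4b$. Then $\dim\mathcal P\le r^d(K+s-d)^d/d!$, and
$$\frac{r^d\binom Kd}{\dim\mathcal P}\ge\Big(\frac{K-d}{K+s-d}\Big)^d\ge1-\frac{ds}K\ge1-\frac{b^2}K>\frac12 .$$
The two subspaces therefore intersect: there is a nonzero $w\in W_{C_2}$ with $aw\in W_{C_1}$.

Choose multilinear $f_1$ on $C_1$ and $f_2$ on $C_2$ with conditional means $aw/Q_{C_1}$ and $w/Q_{C_2}$. Then
$$0=\mathbb E[f f_1f_2]=\int\frac{(aw)^2}{Q_BQ_{C_1}Q_{C_2}}\,dF .$$
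The integral is positive, because $q>0$ on $I$ and $F$ is nonsingular. This contradiction shows that $f\in\mathcal R_B(\mathbf H)$, and proves (K).

**Lemma A.2.** *Let $B$ be a star with $b$ edges, and let $\mathbf H$ be generic. For every linear form $\ell$ there is $u\ne0$ with $u,\ell u,\dots,\ell^ru\in V_B$.*

*Proof.* We use a linear version of the standard construction of Følner sets from polynomial growth. Let $V_j$ be the space produced by the first $j$ edges. Its dimension $\nu_j$ is the largest possible for any $j$ vectors.

Put $\beta=\lceil4\log_2(2r)\rceil$, so that $\beta\le4r$. With $\mathrm e$ denoting Euler's number,
$$\nu_b\le\binom{rb+d}d\le\big(\mathrm e(r^2\beta+1)\big)^d<(16r^4)^d\le2^{\beta d}\le(1+1/r)^b .$$
Since $\nu_0=1$, some $j<b$ has $\delta:=\nu_{j+1}-\nu_j<\nu_j/r$.

By maximality, for every $\varepsilon\ne0$,
$$\dim\Big(V_j+\frac{g(\varepsilon\ell)-g(0)}\varepsilon V_j\Big)\le\nu_{j+1}.$$
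Let $\varepsilon\to0$. Linear independence is an open condition and $g'(0)\ne0$, so $\dim(V_j+\ell V_j)\le\nu_j+\delta$.

Let $U_i=\{u:u,\ell u,\dots,\ell^iu\in V_j\}$. Then $U_{i+1}$ is the kernel of the map $u\mapsto\ell^{i+1}u$ from $U_i$ to $(V_j+\ell V_j)/V_j$. Hence $\dim U_r\ge\nu_j-r\delta>0$. ∎

**Proof of (U).** Write $\mu$ for the loadings under $\mathbf H'$, and $x'_e$ for its edge vectors. For each $B=B_*\cup\{e\}$, equality of the relation spaces makes
$$\tau:f_{\mathbf H}\mapsto f_{\mathbf H'}$$
a well-defined linear injection on $V_B(\mathbf H)$. These maps agree on $V_{B_*}$. They respect products of functions that come from disjoint edge sets. Split $B_*$ into stars $B_1,B_2,B_3$ with $b$ edges each.

*Step 1: transferring linear forms.* Fix a linear form $\ell$. Suppose that $u,\ell u\in V_{B_i}$ and $w,\ell w\in V_{B_j}$, where $i\ne j$ and $u,w\ne0$. Applying $\tau$ to $(\ell u)w=u(\ell w)$ gives
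$$\tau(\ell u)/\tau(u)=\tau(\ell w)/\tau(w).$$
By Lemma A.2 each star contains such a pair. The ratio is therefore one rational function $\ell^\sharp(\mu)$, whichever star and pair are used.

The map $\ell\mapsto\ell^\sharp$ commutes with scalars. To see that it is additive, apply $\tau$ to
$$(\ell_1u)vw+u(\ell_2v)w=uv\big((\ell_1+\ell_2)w\big),$$
with $u,v,w$ chosen in the three stars for $\ell_1$, $\ell_2$ and $\ell_1+\ell_2$. It is injective because $\tau$ is. Thus $(x\cdot\lambda)^\sharp=x\cdot\rho(\mu)$, where the entries of $\rho$ are $d$ rational functions that are linearly independent over $\mathbb R$.

*Step 2: a functional equation.* Given a non-loop pair $e$, apply Lemma A.2 to $\ell_e$ in a star that does not contain $e$. Then $\tau(\ell_e^iu)=(\ell_e^\sharp)^i\tau(u)$ for $i\le r$. Apply $\tau$ to the identity $g(\ell_e)\cdot q(\ell_e)u=p(\ell_e)u$, and cancel $\tau(u)$. Since $p$ and $q$ are coprime, this gives
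$$g(x_e\cdot\rho(\mu))=g(x'_e\cdot\mu).\tag{3}$$

Here $x'_e\ne0$, since otherwise $\tau$ would annihilate $g(\ell_e)-g(0)$. Differentiating (3) in directions orthogonal to $x'_e$ shows that $x_e\cdot\rho=\varphi_e(x'_e\cdot\mu)$ for a rational function $\varphi_e$. Since $g\circ\varphi_e=g$, it has degree one.

*Step 3: $\rho$ is linear.* Let $Z$ be the finite set of real $z$ with $p(z)=g(0)q(z)$. For generic $\mathbf H$,
$$x_e\cdot v\in Z\text{ for }d+1\text{ edges of }B_*\ \Longrightarrow\ v=0.\tag{4}$$
Indeed, a generic $(d+1)\times d$ matrix is injective, and its range avoids the finitely many nonzero points of $Z^{d+1}$.

Suppose that some $\varphi_e$ has a pole at $0$. Then $g(\infty)=g(0)$, and $\rho$ has a pole along the hyperplane $t=0$, where $t=x'_e\cdot\mu$. Evaluate the leading Laurent coefficient of $\rho$ at a point of the hyperplane where it is defined and nonzero. At most $d-1$ of the vectors $x_f$ are orthogonal to it.

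For every other $f\in B_*$, the function $\varphi_f(x'_f\cdot\mu)$ has a pole along $t=0$. So $x'_f\cdot\mu$ is a multiple of $t$, and
$$x_f\cdot\rho=\alpha_f+\gamma_f/t,\qquad\alpha_f=\varphi_f(\infty)\in Z .$$
There are at least $d+1$ such $f$. Hence $\rho=v+w/t$ for constant vectors $v,w$, and (4) gives $v=0$. Independence of the entries of $\rho$ forces $d=1$. The hypothesis excludes this case.

So no $\varphi_e$ has a pole at $0$, and $\rho$ is regular there. By (3) and (4), $\rho(0)=0$, and so $\varphi_e(0)=0$. Since $g$ is injective near $0$, every $\varphi_e$ is the identity. Therefore $\rho(\mu)=\Xi\mu$ for an invertible matrix $\Xi$, and $x'_e=\Xi^Tx_e$.

*Step 4: the components.* We have shown that
$$h'_k[s]h'_k[t]=\sum_j\Xi_{jk}h_j[s]h_j[t],\qquad s\ne t .$$
Restrict $s$ and $t$ to two disjoint sets of $d$ vertices. The corresponding blocks of a generic $\mathbf H$ are invertible, and the left side has rank at most one. Each column of $\Xi$ therefore has at most one nonzero entry, so $\Xi$ is a scaled permutation matrix.

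After reordering, the ratios $\eta_s=h'_k[s]/h_k[s]$ have a constant nonzero product $\eta_s\eta_t$ for $s\ne t$. Since $n\ge3$, they are all equal. The columns have unit length, so $h'_k=\pm h_k$. ∎

### Proof of Theorem 4.3

Two lemmas show that a non-rational link has no relations. A third converts this into failure of identification.

**Lemma A.3.** *Let $V$ be a finite-dimensional space of analytic germs at $0$. Suppose that for infinitely many real $x$ there are $u,v\in V$ with $v\ne0$ and $v(y)g(xy)=u(y)$. Then $g$ is rational.*

*Proof.* Let $u_1,\dots,u_k$ be a basis of $V$. Compare Taylor coefficients in
$$g(xy)\sum_i\beta_iu_i(y)=\sum_i\alpha_iu_i(y).$$
This gives a linear system for $(\alpha,\beta)$ whose entries are polynomials in $x$. Its $2k\times2k$ minors vanish at infinitely many $x$, and hence identically. So it has a nonzero polynomial solution $(\alpha(x),\beta(x))$. Independence of the $u_i$ gives $\beta\ne0$.

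Fix a small $y_0\ne0$ for which $\sum_i\beta_i(x)u_i(y_0)$ is not the zero polynomial. Then $g(xy_0)$ is rational in $x$ near $0$. By analyticity, $g$ is rational on $J$. ∎

**Lemma A.4.** *If $g$ is not rational, then $\mathcal R_{\mathcal E}(\mathbf H)=0$ for generic $\mathbf H$.*

*Proof.* Set all loadings except the first to zero, and write $z=h_1$. The Taylor coefficients in $\lambda$ of the $2^N$ functions $\prod_{\{s,t\}\in S}g(\lambda z_sz_t)$ are polynomials in $z$. If the lemma fails, all maximal minors of their coefficient matrix vanish identically. That matrix then has a nonzero polynomial null vector. Putting $\lambda=1$ shows that the germs
$$g_S(z)=\prod_{\{s,t\}\in S}g(z_sz_t)$$
at $z=0$ are linearly dependent over $\mathbb R[z]$.

Choose a minimal $B$ such that the $g_S$, $S\subset B$, are dependent. It is nonempty. For any $\{s,t\}\in B$, the dependence can be written as
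$$v(z)\,g(z_sz_t)=u(z),$$
where $u$ and $v$ are polynomial combinations of the $g_S$ that omit this pair. Minimality gives $v\ne0$.

Suppose that $B$ contains a non-loop pair, say $\{1,2\}$. Fix small $z_3,\dots,z_n$ so that $v$ stays nonzero. No other pair contains both $1$ and $2$. Hence $u$ and $v$ are finite sums of products of a function of $z_1$ and a function of $z_2$. Lemma A.3 then shows that $g$ is rational.

If $B$ contains only loops, take $\{1,1\}\in B$ and fix the other variables in the same way. Then $g(z_1^2)$ is an even rational function of $z_1$, so $g$ is again rational. Both cases contradict the hypothesis. ∎

Let $\mathcal S(\mathbf H)\subset\mathbb R^{2^N}$ be the annihilator of $\mathcal R_{\mathcal E}(\mathbf H)$. By analyticity, it is the span of $\pi_{\mathbf H}(\lambda)$ over any nonempty open subset of $\Omega(\mathbf H)$.

**Lemma A.5.** *Let $g$ be any link and $F$ nonsingular. Suppose that $\mathbf H$ has no zero entry and that $\dim\mathcal S$ is constant near $\mathbf H$. If $\mathbf H'$ is close to $\mathbf H$, and $P'\in\mathcal S(\mathbf H')$ has total mass one and is close to $P=P_{\mathbf H,F}$, then $P'=P_{\mathbf H',F'}$ for some $F'$ with a density.*

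*Proof.* Since $F$ is nonsingular, the convex set $\Omega(\mathbf H)$ has nonempty interior. Let $\mathcal C$ be the convex set of laws $P_{\mathbf H,G}$, where $G$ has a density and compact support in that interior. The closure of $\mathcal C$ contains $\pi_{\mathbf H}(\lambda)$ for every $\lambda\in\Omega(\mathbf H)$, and hence contains $P$. Its affine hull consists of the vectors of mass one in $\mathcal S(\mathbf H)$.

Suppose that $P$ is not in the relative interior of $\mathcal C$. A supporting hyperplane then gives an $f$ with $f_{\mathbf H}\ge0$ on $\Omega(\mathbf H)$, $f_{\mathbf H}\not\equiv0$ and $\int f_{\mathbf H}\,dF=0$. This is impossible, because the zero set of $f_{\mathbf H}$ is Lebesgue null.

So $P=\sum_iw_iP_{\mathbf H,G_i}$, where all $w_i>0$ and the $P_{\mathbf H,G_i}\in\mathcal C$ form a basis of $\mathcal S(\mathbf H)$. For $\mathbf H'$ near $\mathbf H$, each $G_i$ is supported in $\Omega(\mathbf H')$, and the $P_{\mathbf H',G_i}$ form a basis of $\mathcal S(\mathbf H')$. The coordinates $w'_i$ of a nearby $P'$ in this basis are positive and sum to one. Take $F'=\sum_iw'_iG_i$. ∎

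By Lemma A.4, $\mathcal S(\mathbf H')=\mathbb R^{2^N}$ near a generic $\mathbf H$. Lemma A.5 with $P'=P$ proves the theorem. ∎

### Proof of Theorem 4.4

We first show that, for generic $\mathbf H$,
$$\operatorname{dist}(\mathbf H',\mathbf H)\le C\|\kappa(\mathbf H')-\kappa(\mathbf H)\|\quad\text{for all }\mathbf H'\in\mathcal H_0.\tag{5}$$

The map $\kappa$ is smooth and semialgebraic on $\mathcal H_0$, which has dimension $d(n-1)$. By (U), its generic fibers are finite. The constant rank theorem then shows that it is generically an immersion.

Let $\Gamma$ be its graph. The frontier of a nonempty semialgebraic set has smaller dimension than the set [19, Proposition 2.8.13]. So the projection $Y$ of $\overline\Gamma\setminus\Gamma$ to the space of projectors has dimension below $d(n-1)$. Since the generic fibers are finite, $\kappa(\mathbf H)\notin Y$ for generic $\mathbf H$.

Suppose now that $\kappa(\mathbf H_i)\to\kappa(\mathbf H)$. Every limit point $\mathbf H^*$ of the sequence has $(\mathbf H^*,\kappa(\mathbf H))\in\Gamma$, so $\mathbf H^*\sim\mathbf H$ by (U). By compactness, $\operatorname{dist}(\mathbf H_i,\mathbf H)\to0$. Together with the immersion property, this proves (5).

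**(a)** Let $\Phi(P')$ be the list of projectors onto the $k_j$ lowest eigenvectors of $M_j(P')^TM_j(P')$. By (K), these matrices have a spectral gap at $P$. So $\Phi$ is Lipschitz on a ball $\mathcal N$ around $P$, and $\dim\ker M_j\le k_j$ there. If $P_{\mathbf H',F'}\in\mathcal N$, then (1) gives
$$\mathbf H'\in\mathcal H_0,\qquad\Phi(P_{\mathbf H',F'})=\kappa(\mathbf H').\tag{6}$$
Now (5) proves (a) on $\mathcal N$. Outside $\mathcal N$ it holds because $\operatorname{dist}$ is bounded.

**(b)** Let $P_m=\mathbb E\hat P$. It equals $P_{\mathbf H,F_m}$, where $F_m$ is either $F$ or the empirical distribution of the fixed loadings. Since $P_m\to P$, (6) gives $\Phi(P_m)=\kappa(\mathbf H)$ for large $m$. Thus (a) holds with $P_m$ in place of $P$, with a constant independent of $m$.

For each graph $a$, $\operatorname{Var}\hat P(a)\le P_m(a)/m$. Hence
$$\mathbb E\,\mathrm{KL}(\hat P\,\|\,P_m)\le\mathbb E\,\chi^2(\hat P\,\|\,P_m)\le2^N/m .$$
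By (5) and the triangle inequality, the moment embedding satisfies
$$\operatorname{dist}(\hat{\mathbf H},\mathbf H)\le C\big(2\|\Phi(\hat P)-\Phi(P_m)\|+1/m\big)\le C'\big(\|\hat P-P_m\|_1+1/m\big).$$
The likelihood embedding satisfies
$$\mathrm{KL}(\hat P\,\|\,P_{\hat{\mathbf H},\hat F})\le\mathrm{KL}(\hat P\,\|\,P_m)+1/m^2 .$$
In both cases Pinsker's inequality gives the claim, using (a) in the second case.

**(c)** Since $F$ is nonsingular, every graph has positive probability under $P$. Hence $\Psi$ is invertible. The dimension of $\mathcal R_{\mathcal E}$ is constant near a generic $\mathbf H$, so the smooth basis $f_\theta$ exists. By (a) and Lemma A.5, the model laws near $P$ are exactly the laws $P'$ with $\mathbb E_{P'}f_\theta=0$ for some $\theta$ near $\theta_0$.

The matrix $D$ has full column rank. Otherwise $\mathbb E_Pf_{\theta_0+t\xi}=O(t^2)$ for some $\xi\ne0$. Project $P$ onto the space $\mathcal S$ at $\theta_0+t\xi$ and renormalize. By Lemma A.5, this gives a model law with those components, within $O(t^2)$ of $P$. That contradicts (a).

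It follows that the model near $P$ is a smooth submanifold of the open simplex, on which $\theta$ is a smooth function. Its tangent vectors are the scores $\sigma$ with $\mathbb E_P\sigma=0$ and $\mathbb E_P[\sigma f_{\theta_0}]+D\xi=0$, where $\xi$ is the change in $\theta$. For fixed $\xi$, the least value of $\mathbb E_P\sigma^2$ is $\xi^TD^T\Psi^{-1}D\xi$. So $D^T\Psi^{-1}D$ is the efficient information, as in Chamberlain's calculation for moment restrictions [20].

By the proof of (b), the fitted law converges to $P$ in probability. It is therefore a consistent near-maximizer of the likelihood in a smooth finite-dimensional multinomial model. Such an estimator is asymptotically normal, with covariance equal to the inverse Fisher information [21, Theorems 5.23 and 5.39]. ∎
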